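\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\GUA}{\mathrm{GUA}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cI}{\mathcal{I}}

\title{On the Menu Size of Truthful Multi-Item Acquiring Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collector decides which of $k$ items to acquire, using a report from their owner and an appraiser's noisy score for each item. There are no payments. Shan, Zhang, Zhang and Wang studied how the collector's reward depends on the menu size when there is one item. We determine this dependence asymptotically for many i.i.d.\ items with finitely many qualities and scores. With $e^{\rho k}$ options, $\rho>0$, the best reward per item of a monotone incentive-compatible mechanism converges to the value of a small convex program of Wyner--Ziv type. Our main result is that a monotone menu of the same size guarantees the same limit against \emph{every} best response of an owner who attaches \emph{arbitrary unknown positive weights} to her items, provided that different qualities have different score distributions. We also determine the best guarantee when this proviso fails. If every score is possible at every quality and no quality equals the quality bar, then approaching the omniscient reward takes $e^{kH(G\mid s)+o(k)}$ options, where $s$ is an item's score and $G$ indicates whether the item is above the bar. The Union Mechanisms of Shan et al.\ need at least $e^{kH(G)-o(k)}$.
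\end{abstract}

\section{Introduction}
An institution that selects items usually knows less about them than the party offering them. It can order an independent assessment, which is noisy, and it can question the owner, who has a stake in the answer. Shan, Zhang, Zhang and Wang \cite{SZZW} model this as the \emph{item-acquiring problem}. A collector gains from items above a quality bar and loses from items below it. The owner knows the qualities and wants as many items acquired as possible. Two examples show what is at issue when the owner has many items.

\emph{Submissions from a large group.} A venue or a platform receives many submissions from one group and has each of them reviewed. Much of what the group could say about its submissions will also be found by the reviewers. The venue would like to ask only for the rest, although the group does not see the reviews.

\emph{A dealer's stock.} A museum selects pieces from a dealer at a fixed price. The dealer welcomes every sale, but he is most eager to part with his worst pieces. If he may choose which pieces fill a quota, he will choose the wrong ones.

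Shan et al.\ measure the complexity of a mechanism by its \emph{menu size}, the number of distinct options it offers the owner. For one item they show that small menus can lose an unbounded factor of the reward. For $k$ items they describe the optimal mechanism by a linear program of exponential size and propose the simpler Union Mechanisms, but they do not study menu size there. We ask how much reward a menu of a given size can earn from many items. We also ask how much of it survives when the owner, like the dealer, cares which of her items are acquired.

\subsection{Our Contribution}
Throughout, the items are i.i.d., qualities and scores take finitely many values, and limits are taken as $k\to\infty$ with the instance fixed. As in \cite{SZZW}, a mechanism is monotone if raising an item's score never makes that item less likely to be acquired.

We first solve the problem in the original model. We define a concave function $F$ by a convex program whose size does not depend on $k$. No monotone mechanism with $M$ options earns more than $kF(\frac{\log M}{k})$, even from an honest owner (Theorem~\ref{thm:upper}). For every $\rho>0$, a deterministic, monotone, incentive-compatible mechanism with at most $e^{\rho k}$ options earns $kF(\rho)-o(k)$ (Theorem~\ref{thm:quota}). This part adapts Wyner--Ziv coding, and it relies on the owner breaking ties in the collector's favor.

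Our main result, Theorem~\ref{thm:main}, removes that reliance. The owner may value the acquisition of each item at any positive weight, the weights may depend on the qualities, and she may break ties against the collector. The best reward per item that a monotone menu of size $e^{\rho k}$ can guarantee converges to $\bar F(\rho)$. This is the value of the same program with one more constraint: qualities with the same score distribution are treated alike. If all these distributions are different, then $\bar F=F$. So an arbitrarily weak appraiser of this kind makes such an owner as useful, in the limit, as an honest one, with no increase in the exponent of the menu size.

The theorem needs no rank or monotonicity condition on the appraiser. This is the main difficulty, since the statements that an efficient menu asks for may be impossible to test against the scores (Example~\ref{ex:hidden}). We make them testable by also asking for a histogram, whose length is negligible (Lemma~\ref{lem:hist}).

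Finally, we describe both ends of the trade-off when every score is possible at every quality. If no quality equals the bar, the omniscient reward is approached with $e^{kH(G\mid s)+o(k)}$ options and no fewer, whereas Union Mechanisms need at least $e^{kH(G)-o(k)}$ (Corollaries~\ref{cor:omni} and~\ref{cor:union}). If the best fixed score cutoff is unique, then $M$ options add at most $\theta\log M$ to its \emph{total} reward, however many items there are. The constant $\theta$ is explicit, and it is sharp when $M\to\infty$ and $\log M=o(k)$ (Corollary~\ref{cor:small}).

\subsection{Related work}
The model is that of Shan et al.\ \cite{SZZW}. Pereyra and Silva \cite{PS} study a related assignment problem with imperfect verification. Menu size as a measure of complexity is due to Hart and Nisan \cite{HN}. Babaioff, Gonczarowski and Nisan \cite{BGN} bound the menu size needed to approximate optimal revenue and relate its logarithm to communication. Linking many decisions by quotas is due to Jackson and Sonnenschein \cite{JS}; see also Frankel \cite{Fr} and Ball and Kattwinkel \cite{BK}. These three papers do not restrict the menu size. Punishing an agent who fails an aggregate statistical test goes back to Radner's review strategies \cite{Ra}.

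With an honest owner and no monotonicity constraint, our problem is source coding with side information at the decoder, solved by Slepian and Wolf \cite{SW} and Wyner and Ziv \cite{WZ}; see also Orlitsky and Roche \cite{OR}. Theorem~\ref{thm:upper} and Lemma~\ref{lem:block} are the Wyner--Ziv arguments, modified to respect monotonicity. The convex form of the program follows Willems \cite{Wi}. Our way of obtaining monotonicity, which sets the terms for an item from the scores of other items only, resembles the partition method of impartial selection \cite{AFPT}.

Lapidoth \cite{La}, Le Treust and Tomala \cite{LT20} and Vora and Kulkarni \cite{VK} study a decoder who commits against an encoder with a different objective, without side information. In \cite{ALB,LT19} the decoder has side information, but it is the encoder who commits. Closest to our main result is the work on untrusted senders. As Anilkumar, Sangwan, Narayanan and Prabhakaran \cite{ANNP} recall, a decoder can either catch a lying sender or recover the conditional law of the side information given each source symbol, and it can recover nothing finer. This is the principle behind the extra constraint in $\bar F$. Their senders transmit everything they know, and they do not study communication. Our menus are in general too small to convey these conditional laws.

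Lambert and Shoham \cite{LS} characterize the multiple-choice questions about a distribution that can be strictly elicited from one sample. It is known that auxiliary reports \cite{FK} or repeated samples \cite{CFMW} make further questions elicitable. In Lemma~\ref{lem:hist}, one short auxiliary report serves many distributions, each of which is sampled once.

\section{Multi-item Mechanisms with a Bounded Menu}
The owner has $k$ items. Their qualities $v_1,\dots,v_k$ are drawn independently from a distribution $D$ with finite support $V\subset\mathbb R$, where $|V|=n$. An item of quality $v$ receives score $s\in S$ with probability $r(v,s)$, independently of the other items. We write $R=[r(v,s)]$ and call $r(v,\cdot)$ the \emph{row} of $v$. Only the order of the scores matters, so we take $S=\{1,\dots,m\}$. The owner knows $\vec v$ but not $\vec s$. Acquiring item $i$ gives the collector $v_i-t$, where $t$ is the quality bar. The data $D$, $R$ and $t$ are public. Let $\Delta=\max_{v\in V}|v-t|$. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

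An \emph{option} is a map $x:S^k\to[0,1]^k$, where $x_i(\vec s)$ is the probability of acquiring item $i$. It is \emph{monotone} if each $x_i$ is nondecreasing in $s_i$, and \emph{deterministic} if its values lie in $\{0,1\}^k$. Its reward at $\vec v$ is
\[
\pi(x,\vec v)=\sum_{i\in[k]}(v_i-t)\,\E[x_i(\vec s)\mid \vec v].
\]
A \emph{menu} is a finite nonempty set of options. A \emph{mechanism} assigns an option $x^{\vec v}$ to each report $\vec v$, and its reward is $\E\,\pi(x^{\vec v},\vec v)$. Its \emph{menu size} is the number of distinct options it uses. These are the distinct rows of the acquiring matrix in \cite{SZZW}. A menu or mechanism is monotone or deterministic if all its options are. A mechanism is \emph{incentive-compatible} if, for each $\vec v$, the option $x^{\vec v}$ maximizes $\sum_i\E[x_i(\vec s)\mid\vec v]$ over its menu. Let $\OPT(k,M)$ be the supremum of the rewards of monotone incentive-compatible mechanisms with menu size at most $M$.

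\medskip
{\bf The Cutoff Program.} A \emph{cutoff rule} $Q$ gives, for each $v\in V$, a distribution $Q(\cdot\mid v)$ on $\{1,\dots,m+1\}$. Draw $v\sim D$, and then draw $s\sim r(v,\cdot)$ and $C\sim Q(\cdot\mid v)$ independently. The item is acquired if $s\ge C$. Put
\[
Y(Q)=\E\bigl[(v-t)\one\{s\ge C\}\bigr],\qquad \cI(Q)=I(v;C\mid s)=I(v;C)-I(s;C),
\]
and, for $\rho\ge0$,
\begin{equation}\label{eq:F}
F(\rho)=\max\{Y(Q):\ \cI(Q)\le\rho\}.
\end{equation}
The function $Y$ is linear. The function $\cI$ is continuous, and it is convex because mutual information is convex in the channel. So \eqref{eq:F} is a convex program in $n(m+1)$ variables, and its maximum is attained. The function $F$ is nondecreasing and concave, hence continuous on $(0,\infty)$.

\begin{theorem}\label{thm:upper}
A monotone $k$-item mechanism with menu size at most $M$, incentive-compatible or not, has reward at most $kF\bigl(\frac{\log M}{k}\bigr)$.
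\end{theorem}

\begin{proof}
Let $X=x^{\vec v}$, and let $U$ be uniform on $(0,1]$ and independent of $(\vec v,\vec s)$. Let $C_i$ be the least $c\in S$ with $X_i(\vec s_{-i},c)\ge U$, or $m+1$ if there is none. By monotonicity, $s_i\ge C_i$ if and only if $X_i(\vec s)\ge U$. Given $v_i$, the score $s_i$ is independent of $(\vec v_{-i},\vec s_{-i},U)$, and hence of $C_i$. Therefore the reward equals $\sum_iY(Q_i)$, where $Q_i(c\mid v)=\Pr[C_i=c\mid v_i=v]$.

The cutoff $C_i$ is a function of $(X,\vec s_{-i},U)$, and $(\vec s_{-i},U)$ is independent of $(v_i,s_i)$. Thus
\[
\cI(Q_i)\le I(v_i;X,\vec s_{-i},U\mid s_i)=I(v_i;X\mid\vec s).
\]
The qualities are independent given $\vec s$, so
\[
\sum_i I(v_i;X\mid \vec s)=H(\vec v\mid\vec s)-\sum_iH(v_i\mid X,\vec s)\le I(\vec v;X\mid\vec s)\le\log M.
\]
By convexity, $Q=\frac1k\sum_iQ_i$ satisfies $\cI(Q)\le\frac{\log M}{k}$, and the reward is $kY(Q)$.
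\end{proof}

To match this bound, we first ignore incentives. The construction below is random binning \cite{WZ}, except that the cutoff of each item is decoded without looking at that item's score. Call a cutoff rule \emph{row-based} if $Q(\cdot\mid v)=Q(\cdot\mid v')$ whenever $v$ and $v'$ have the same row.

\begin{lemma}\label{lem:block}
Let $Q$ be a cutoff rule, $\rho>\cI(Q)$ and $\varepsilon>0$. For some $b$, there is a deterministic monotone $b$-item mechanism with menu size at most $e^{\rho b}$ and reward at least $b(Y(Q)-\varepsilon)$. If $Q$ is row-based, the option assigned to $\vec v$ depends only on the rows of $v_1,\dots,v_b$.
\end{lemma}

\begin{proof}
Let $\tau(v)$ be the row of $v$ if $Q$ is row-based, and let $\tau(v)=v$ otherwise. Let $p$ be the law of $C$. For $c$ in its support, define
\[
\psi_c(\tau)=\E\bigl[(v-t)\one\{s\ge c\}\mid\tau(v)=\tau\bigr],\qquad
\iota(c,s)=\log\frac{\Pr[C=c\mid s]}{p(c)}\in[-\infty,\infty),
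\]
with $\iota(c,s)=0$ for scores of probability zero. Write $I_1=I(v;C)$ and $I_2=I(s;C)$. Then $\E\,\psi_C(\tau(v))=Y(Q)$ and $\E\,\iota(C,s)=I_2$. Fix $\delta\in(0,1)$ with $I_1-I_2+4\delta<\rho$ and $(1+\Delta)\delta<\varepsilon$. Limits in this proof are as $b\to\infty$.

Say that a word $\vec c=(c_1,\dots,c_b)$ \emph{suits} $\vec v$ if
\[
\sum_i\psi_{c_i}(\tau(v_i))\ge b(Y(Q)-\delta)
\quad\text{and}\quad
\Pr\Bigl[\sum_i\iota(c_i,s_i)\ge b(I_2-\delta)\Bigm|\vec v\Bigr]\ge1-\delta.
\]
This depends on $\vec v$ only through the values $\tau(v_i)$. Draw $C_i\sim Q(\cdot\mid v_i)$ independently. By the law of large numbers and Markov's inequality, with probability $1-o(1)$ the word $\vec C$ suits $\vec v$ and satisfies $\prod_iQ(C_i\mid v_i)\le e^{b(I_1+\delta)}\prod_ip(C_i)$. For all $\vec v$ in a set of probability $1-o(1)$, this event has conditional probability at least $\frac12$. For such $\vec v$, a word drawn from $p^{\otimes b}$ suits $\vec v$ with probability at least $\frac12e^{-b(I_1+\delta)}$.

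Draw a list of $K=\lceil e^{b(I_1+2\delta)}\rceil$ independent words from $p^{\otimes b}$. Give each entry an independent uniform label in $\{1,\dots,\lfloor e^{\rho b}\rfloor\}$. With probability $1-o(1)$ some entry suits $\vec v$. The first such entry is \emph{selected}, and $\vec v$ is assigned its label. If there is none, $\vec v$ is assigned label $1$.

Each label defines an option. Say that an entry $\vec c$ \emph{passes for $i$} if $\sum_{j\ne i}\iota(c_j,s_j)\ge b(I_2-2\delta)$. Item $i$ is acquired if and only if exactly one entry $\vec c$ with the given label passes for $i$, and $s_i\ge c_i$. Passing for $i$ does not involve $s_i$, so the option is monotone.

Once $b\delta\ge\max\iota$, the selected entry passes for every $i$ with conditional probability at least $1-\delta$. Since $\sum_cp(c)e^{\iota(c,s)}=1$ for each $s$, Markov's inequality shows that the entry at any fixed place in the list passes for $i$ with probability at most $e^{-b(I_2-2\delta)}$. Neither selection nor passing depends on the labels. So the probability that another entry with the selected entry's label passes for some $i$ is at most
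\[
bKe^{-b(I_2-2\delta)}/\lfloor e^{\rho b}\rfloor=o(1).
\]
Hence, outside an event of probability at most $\delta+o(1)$, the items are acquired according to the selected cutoffs. Conditional on the list and the values $\tau(v_i)$, these cutoffs earn at least $b(Y(Q)-\delta)$. The reward, averaged over lists and labels, is therefore at least $b(Y(Q)-\delta-\Delta\delta-o(1))$. Take $b$ large and fix a list and labels that do at least as well as the average.
\end{proof}

We call the mechanism of Lemma~\ref{lem:block} a \emph{block mechanism}. It need not be incentive-compatible. Quotas across many blocks repair this.

\medskip
{\bf The Position Quota Mechanism (PQM).} Fix a block mechanism, and let $p_j$ be the overall probability that it acquires its $j$-th item under truthful reports. Form $L=\lfloor k/b\rfloor$ blocks of $b$ items and reject the remaining items. Run the block mechanism on each block to obtain tentative decisions. For each $j\in[b]$, acquire exactly $\lfloor Lp_j\rfloor$ of the $L$ items in position $j$. Tentatively acquired items have priority, and ties are broken by block number.

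\begin{theorem}\label{thm:quota}
For every $\rho>0$, there are deterministic, monotone, incentive-compatible mechanisms with menu size at most $e^{\rho k}$ and reward $kF(\rho)-o(k)$. In particular, $\OPT(k,e^{\rho k})/k\to F(\rho)$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. By continuity of $F$, some $Q$ has $\cI(Q)<\rho$ and $Y(Q)\ge F(\rho)-\varepsilon$. Use PQM with the block mechanism from Lemma~\ref{lem:block}. An option of PQM is determined by $L$ block options, so its menu size is at most $e^{\rho bL}\le e^{\rho k}$.

Raising an item's score weakly raises its tentative decision. The items it competes with lie in other blocks, so their tentative decisions do not change. Hence PQM is monotone. It always acquires $\sum_j\lfloor Lp_j\rfloor$ items, so it is incentive-compatible.

The number of tentative acquisitions in position $j$ is binomial with parameters $L$ and $p_j$. The quota therefore changes at most $\sqrt L/2+1$ decisions in that position in expectation. The reward is at least $Lb(F(\rho)-2\varepsilon)-\Delta b(\sqrt L/2+1)$. Let $\varepsilon$ tend to zero slowly as $k\to\infty$, and apply Theorem~\ref{thm:upper} for the upper bound.
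\end{proof}

\section{Mechanisms for an Owner with Unknown Preferences}
Under PQM the owner is indifferent among all options, so any preference over which items are acquired will decide her choice. We now allow such preferences. An option in a menu is \emph{rational at $\vec v$} if, for some weights $\vec w\in(0,\infty)^k$, it maximizes
\[
\sum_{i\in[k]}w_i\,\E[x_i(\vec s)\mid\vec v]
\]
over the menu. The \emph{guarantee} of the menu is
\[
\E\bigl[\min\{\pi(x,\vec v):\ x\text{ is rational at }\vec v\}\bigr].
\]
The weights may depend on $\vec v$ and on the menu, their ratios are unbounded, and ties are broken against the collector. Let $\GUA(k,M)$ be the supremum of the guarantees of monotone menus with at most $M$ options. Choosing a best option for equal weights turns a menu into an incentive-compatible mechanism, so $\GUA(k,M)\le\OPT(k,M)$. Define
\[
\bar F(\rho)=\max\{Y(Q):\ \cI(Q)\le\rho,\ Q\text{ is row-based}\}.
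\]
The added constraints are linear, so $\bar F$ is also nondecreasing and concave. If the rows of $R$ are distinct, then $\bar F=F$.

\begin{theorem}\label{thm:main}
For all $k$ and $M$, we have $\GUA(k,M)\le k\bar F\bigl(\frac{\log M}{k}\bigr)$. For every $\rho>0$,
\[
\lim_{k\to\infty}\frac{\GUA(k,e^{\rho k})}{k}=\bar F(\rho).
\]
\end{theorem}

Before the proof, we show why it is not enough to ask for what the collector needs and compare the answer with the scores. Call an item \emph{good} if its quality exceeds $t$.

\begin{example}\label{ex:hidden}
Let $V=\{0,\frac13,1\}$ with probabilities $\frac14,\frac14,\frac12$, and let $t=\frac12$. There are two scores, and the three qualities receive the high score with probabilities $\frac14,\frac34,\frac12$. Acquiring exactly the good items earns $k/4$, while $F(0)=\frac1{12}$. The scores are independent of the set $A$ of good items.

Take a monotone incentive-compatible mechanism whose option $x^A$ depends only on $A$. Average the constraint that the owner prefers $x^A$ to $x^{A'}$ over all $\vec v$ with good set $A$. By independence, this gives $\E\sum_ix^A_i(\vec s)\ge\E\sum_ix^{A'}_i(\vec s)$, where $\vec s$ is uniform. The reverse inequality holds as well, so every incentive constraint is tight. Every option is then rational at every $\vec v$. By Theorem~\ref{thm:upper} with $M=1$, the menu guarantees at most $k/12$.

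The collector could ask for enough information to recover all the qualities. By the Slepian--Wolf theorem, this takes $e^{kH(v\mid s)+o(k)}$ options, where $e^{H(v\mid s)}\approx2.65$. Theorem~\ref{thm:main} shows that $2^k$ options already guarantee $k/4-o(k)$.
\end{example}

So the owner must be asked about something that is irrelevant to the collector's decision. The next lemma shows that a histogram is enough. Once the histogram of $L$ distributions is known, any function of one of them has an unbiased estimator built from single samples of the \emph{other} $L-1$.

Let $T$ be a finite set of distinct distributions on a finite set $\Omega$, and let $f:T\to\Lambda$ be any map to a finite set. A \emph{message} is a tuple $\mu=(h,j_1,\dots,j_L)$, where $h:T\to\{0,\dots,L\}$ sums to $L$ and each $j_a\in\Lambda$. The \emph{honest} message for $(\tau_1,\dots,\tau_L)\in T^L$ has $h(\tau)=|\{a:\tau_a=\tau\}|$ and $j_a=f(\tau_a)$. There are at most $(L+1)^{|T|}|\Lambda|^L$ messages.

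\begin{lemma}\label{lem:hist}
For every $T$, $f$ and $L$, there are a function $B(\mu,\vec\omega)\in[0,1]$ and a number $\gamma>0$ with the following property. For every $(\tau_1,\dots,\tau_L)\in T^L$, if the $\omega_a\sim\tau_a$ are independent, then $\E\,B(\mu,\vec\omega)$ is larger by at least $\gamma$ at the honest message than at any other message.
\end{lemma}

\begin{proof}
Choose $\zeta:\Omega\to(0,\infty)$ whose means $z_\tau=\E_{\omega\sim\tau}\zeta(\omega)$, $\tau\in T$, are distinct. This only requires $\zeta$ to avoid finitely many hyperplanes. For a histogram $h$, let
\[
P_h(y)=\prod_{\tau\in T}(1+yz_\tau)^{h(\tau)}.
\]
The roots of $P_h$ and their multiplicities determine $h$. So there is $y_0>0$ at which the finitely many values $P_h(y_0)$ are distinct. Let $h^*$ be the true histogram. By independence, for all $y>0$ and $a\in[L]$,
\begin{equation}\label{eq:prod}
\E\prod_{a'\in[L]}\bigl(1+y\zeta(\omega_{a'})\bigr)=P_{h^*}(y),\qquad
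\E\prod_{a'\ne a}\bigl(1+y\zeta(\omega_{a'})\bigr)=\frac{P_{h^*}(y)}{1+yz_{\tau_a}}.
\end{equation}
We elicit the histogram with the quadratic score
\[
B_0(h,\vec\omega)=2P_h(y_0)\prod_{a\in[L]}\bigl(1+y_0\zeta(\omega_a)\bigr)-P_h(y_0)^2.
\]
Its mean is $P_{h^*}(y_0)^2-(P_h(y_0)-P_{h^*}(y_0))^2$, which is uniquely maximized at $h=h^*$.

Let $\nu=|T|$. The $\nu\times\nu$ matrix with entries $1/(1+yz_\tau)$, for $y\in[\nu]$ and $\tau\in T$, is invertible. Indeed, suppose that $\sum_y\lambda_y/(1+yz)$ vanishes at all $\nu$ points $z_\tau$. Then the polynomial $\sum_y\lambda_y\prod_{y'\ne y}(1+y'z)$, of degree less than $\nu$, is zero, and setting $z=-1/y$ gives $\lambda_y=0$. Hence, for each $j\in\Lambda$, there are numbers $\lambda_{j,y}$ with
\[
\sum_{y\in[\nu]}\frac{\lambda_{j,y}}{1+yz_\tau}=\one\{f(\tau)=j\}\qquad\text{for all }\tau\in T.
\]
Define
\[
B_1(\mu,\vec\omega)=\sum_{a\in[L]}\sum_{y\in[\nu]}\frac{\lambda_{j_a,y}}{P_h(y)}\prod_{a'\ne a}\bigl(1+y\zeta(\omega_{a'})\bigr).
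\]
If $h=h^*$, then \eqref{eq:prod} gives $\E B_1=|\{a:j_a=f(\tau_a)\}|$.

There are finitely many messages and profiles in $T^L$. So for small enough $\eta>0$, at every profile, each maximizer of $\E[B_0+\eta B_1]$ has $h=h^*$. Among such messages the honest one is the unique maximizer. Rescale $B_0+\eta B_1$ into $[0,1]$ by an increasing affine map. Finiteness gives a uniform gap $\gamma>0$.
\end{proof}

There is no money with which to pay this score. We use it instead to decide whether the block options are carried out.

\medskip
{\bf The Audit Mechanism (AM).} Fix a block mechanism whose option depends only on the rows of its $b$ qualities, and fix an integer $L$. Let $\Omega=S^b$, and let $T$ be the set of possible laws of a block's score vector. Such a law determines the $b$ rows. The block mechanism is therefore a map $f$ from $T$ to its set $\Lambda$ of options. Take $B$ and $\gamma$ from Lemma~\ref{lem:hist}.

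A \emph{batch} consists of $L$ blocks. Form $N=\lfloor k/(bL)\rfloor$ batches and reject the remaining items. Write $\vec v^{\,g}$ and $\vec s^{\,g}$ for the qualities and scores in batch $g$. Let $\beta(\vec v^{\,g})$ be the conditional mean of $B$ at the honest message, and put
\[
\bar\beta=\E\,\beta(\vec v^{\,g}),\qquad \Theta=N\bar\beta-2N^{3/4},\qquad\kappa=N^{2/3}.
\]
Let $\varphi$ equal $0$ on $(-\infty,\Theta-\kappa]$, equal $1$ on $[\Theta,\infty)$, and be linear in between.

The menu has an option for each vector $\vec\mu=(\mu_1,\dots,\mu_N)$ of messages. The message $\mu_g$ names an option for each block of batch $g$. These options give tentative decisions $\tilde x_i(\mu_g,\vec s^{\,g})\in\{0,1\}$. Item $i$ of batch $g$ is acquired with probability
\[
x_i(\vec s)=\tilde x_i(\mu_g,\vec s^{\,g})\cdot\varphi\Bigl(\sum_{g'\ne g}B(\mu_{g'},\vec s^{\,g'})\Bigr).
\]
The second factor does not involve $s_i$, so the menu is monotone.

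\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, consider an owner with equal weights who breaks ties by a fixed order on the menu. Her choice depends only on the rows of her qualities. In the proof of Theorem~\ref{thm:upper}, every $Q_i$ is then row-based, and so is their average.

For the lower bound, fix $\rho>0$ and $\varepsilon>0$. Choose a row-based $Q$ and a number $\rho'$ with $\cI(Q)<\rho'<\rho$ and $Y(Q)\ge\bar F(\rho)-\varepsilon$. Lemma~\ref{lem:block} gives a block mechanism with at most $e^{\rho'b}$ options and reward at least $b(\bar F(\rho)-2\varepsilon)$. We may assume that this reward is positive, since otherwise acquiring nothing guarantees at least $k(\bar F(\rho)-2\varepsilon)$. Choose $L$ with $(L+1)^{|T|}\le e^{(\rho-\rho')bL}$. A batch then has at most $e^{\rho bL}$ messages, so AM has at most $e^{\rho k}$ options. The numbers $b$, $L$ and $\gamma$ stay fixed as $k\to\infty$. No implied constant below depends on $\vec v$ or $\vec w$.

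Call $\vec v$ \emph{typical} if $|\sum_g\beta(\vec v^{\,g})-N\bar\beta|\le N^{3/4}$ and, under honest messages, some item is tentatively acquired with positive probability. The first condition holds with probability $1-o(1)$ by Chebyshev's inequality. So does the second, because the blocks are independent and the block reward is positive. Fix a typical $\vec v$ and positive weights $\vec w$. Until the last step, expectations are conditional on $\vec v$.

\emph{Step 1: the audit acts as a budget for lies.} Define
\[
A=\sum_g\beta(\vec v^{\,g})-\Theta,\qquad
e_g(\mu_g)=\beta(\vec v^{\,g})-\E\,B(\mu_g,\vec s^{\,g}),\qquad
e(\vec\mu)=\sum_ge_g(\mu_g).
\]
Then $N^{3/4}\le A\le3N^{3/4}$. By Lemma~\ref{lem:hist}, $e_g(\mu_g)=0$ if $\mu_g$ is honest, and $e_g(\mu_g)\in[\gamma,1]$ otherwise. The total $Z=\sum_gB(\mu_g,\vec s^{\,g})$ has mean $\Theta+A-e(\vec\mu)$. By Hoeffding's inequality, each of the events $Z\ge\E Z+\kappa$ and $Z\le\E Z-\kappa$ has probability at most $\xi=\exp(-2N^{1/3})$.

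Let $\sigma_g(\vec\mu)=\E\,\varphi(Z-B(\mu_g,\vec s^{\,g}))$. The argument of $\varphi$ lies in $[Z-1,Z]$, and $\varphi$ is $(1/\kappa)$-Lipschitz. So for all $g$ and $g'$,
\begin{align}
e(\vec\mu)\le A-\kappa-1\ &\Longrightarrow\ \sigma_g(\vec\mu)\ge1-\xi,\label{eq:pass}\\
e(\vec\mu)\ge A+2\kappa\ &\Longrightarrow\ \sigma_g(\vec\mu)\le\xi,\label{eq:fail}\\
|\sigma_g(\vec\mu)-\sigma_{g'}(\vec\mu)|\ &\le\ 1/\kappa.\label{eq:same}
\end{align}

\emph{Step 2: every best response almost surely passes the audit as $N$ grows.} Let
\[
u_g(\mu_g)=\sum_{i\text{ in batch }g}w_i\,\E\,\tilde x_i(\mu_g,\vec s^{\,g})\ge0,\qquad u(\vec\mu)=\sum_gu_g(\mu_g).
\]
Scores in different batches are independent, so the owner's utility is exactly $\sum_g\sigma_g(\vec\mu)u_g(\mu_g)$. Let $\vec\mu$ maximize it. For large $N$, honest messages give positive utility, by typicality and \eqref{eq:pass}. Hence $u(\vec\mu)>0$. We claim that
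\begin{equation}\label{eq:claim}
e(\vec\mu)<A+2\kappa\qquad\text{and}\qquad\min_g\sigma_g(\vec\mu)\ge1-O(N^{-1/12}).
\end{equation}
If $e(\vec\mu)\le A-\kappa-1$, this follows from \eqref{eq:pass}. Otherwise, list the dishonest batches in decreasing order of $u_g(\mu_g)/e_g(\mu_g)$. Keep the messages in the longest initial segment whose values $e_g(\mu_g)$ sum to at most $A-\kappa-1$, and make all other messages honest. Call the result $\vec\mu'$.

Since each $e_g\le1$, the sum over the kept segment exceeds $A-\kappa-2$. Because of the ordering, this segment carries at least the fraction $(A-\kappa-2)/e(\vec\mu)<1$ of the total of $u_g(\mu_g)$ over the dishonest batches. Batches that were honest are unchanged, and the corrected batches contribute nonnegative amounts. Thus $u(\vec\mu')\ge u(\vec\mu)(A-\kappa-2)/e(\vec\mu)$.

The utility of $\vec\mu'$ is at least $(1-\xi)u(\vec\mu')$ by \eqref{eq:pass}. The utility of $\vec\mu$ is at most $u(\vec\mu)\max_g\sigma_g(\vec\mu)$. Optimality of $\vec\mu$ therefore gives
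\begin{equation}\label{eq:max}
\max_g\sigma_g(\vec\mu)\ge(1-\xi)\,\frac{A-\kappa-2}{e(\vec\mu)}.
\end{equation}
As $e(\vec\mu)\le N$, the right side exceeds $\xi$ for large $N$. By \eqref{eq:fail}, $e(\vec\mu)<A+2\kappa$. Substituting this into \eqref{eq:max} gives $\max_g\sigma_g(\vec\mu)\ge1-\xi-(3\kappa+2)/N^{3/4}$. Together with \eqref{eq:same}, this proves \eqref{eq:claim}.

\emph{Step 3: the reward.} By \eqref{eq:claim}, at most $(A+2\kappa)/\gamma=O(N^{3/4})$ batches are dishonest. In every other batch, each acquiring probability is within $O(N^{-1/12})$ of its value under the honestly used block mechanism. So at a typical $\vec v$, the reward of every rational option is within $O(k^{11/12})$ of the reward from using the block mechanism honestly on all $NL$ blocks. At any other $\vec v$ the difference is at most $\Delta k$. Averaging over $\vec v$, the guarantee is at least $NLb(\bar F(\rho)-2\varepsilon)-o(k)$. Since $\varepsilon$ was arbitrary, the theorem follows.
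\end{proof}

\section{Large and Small Menus}
In this section all entries of $R$ are positive, and $V$ has values on both sides of $t$. Let $G=\one\{v>t\}$ and $W=\E\max(v-t,0)$. An omniscient collector earns $kW$.

\begin{corollary}\label{cor:omni}
Suppose that $t\notin V$.
\begin{enumerate}
\item Monotone mechanisms with reward $kW-o(k)$ have menu size at least $e^{kH(G\mid s)-o(k)}$.
\item Deterministic, monotone, incentive-compatible mechanisms with menu size at most $e^{kH(G\mid s)}$ can earn $kW-o(k)$.
\item If no quality above $t$ has the same row as a quality below $t$, then monotone menus of size at most $e^{kH(G\mid s)}$ can guarantee $kW-o(k)$. Otherwise, monotone menus of any size cannot.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $t\notin V$, we have $Y(Q)=W$ if and only if $\one\{s\ge C\}=G$ almost surely. Every score is possible at every quality, so exactly one rule $Q^*$ does this: it sets $C=1$ when $v>t$ and $C=m+1$ otherwise. It has $\cI(Q^*)=H(G\mid s)>0$. The maximum in \eqref{eq:F} is attained, so $F(\rho)=W$ if and only if $\rho\ge H(G\mid s)$. The first two claims follow from Theorems~\ref{thm:upper} and~\ref{thm:quota}. The condition in the third claim says that $Q^*$ is row-based. If it holds, then $\bar F(H(G\mid s))=W$. If it fails, the maximum of $Y$ over the compact set of row-based rules is less than $W$. Now apply Theorem~\ref{thm:main}.
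\end{proof}

A Union Mechanism \cite{SZZW} adds up the acquiring probabilities of $k$ single-item mechanisms. It then hands out this total in decreasing order of reported quality, sharing equally among equal reports. The scores thus affect how many items are acquired, but not their priority. As a result, these mechanisms cannot use the appraiser to lower the exponent of the menu size.

\begin{corollary}\label{cor:union}
Suppose that $t\notin V$. Union Mechanisms with reward $kW-o(k)$ have menu size at least $e^{kH(G)-o(k)}$.
\end{corollary}

\begin{proof}
Let the menu size be $M$. For each option $x$, fix one report $\vec v\,'$ that produces it. For every $\vec s$, the vector $x(\vec s)$ is a convex combination of the indicators of the empty set and the $n$ sets $\{i:v'_i\ge v\}$, $v\in V$. So the reward does not fall if, for each $\vec v$, we acquire the best of these at most $(n+1)M$ fixed sets. The new mechanism ignores the scores. It is therefore a monotone mechanism for the instance with a single score, in which $H(G\mid s)=H(G)$. Apply the first claim of Corollary~\ref{cor:omni} to that instance.
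\end{proof}

\begin{example}
In Example~1 of \cite{SZZW}, with the prior normalized to sum to one, $H(G)\approx0.72$ bits and $H(G\mid s)\approx0.46$ bits. There are $4^k$ possible reports. To approach the omniscient reward, a Union Mechanism needs at least about $1.64^k$ options. AM needs about $1.38^k$, and its guarantee holds for all positive weights.
\end{example}

We turn to small menus. Let $\psi_c(v)=(v-t)\sum_{s\ge c}r(v,s)$ be the reward of the fixed cutoff $c$ at quality $v$. Suppose that a unique cutoff $c^*\in\{1,\dots,m+1\}$ maximizes $\E\,\psi_c(v)$, and call the maximum $Y_0$. This is the reward of the Score-Only Mechanism of \cite{SZZW} whenever that mechanism is monotone. For a distribution $P$ on $V$, write $PR$ for the induced distribution of the score. With $\KL$ denoting relative entropy, define
\[
\mathcal K(P)=\KL(P\,\|\,D)-\KL(PR\,\|\,DR),\qquad
\theta=\sup_{c,\;P\ne D}\frac{\E_P[\psi_c-\psi_{c^*}]}{\mathcal K(P)}.
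\]

\begin{corollary}\label{cor:small}
If the best fixed cutoff is unique, then $0\le\theta<\infty$ and
\[
\OPT(k,M)\le kY_0+\theta\log M\qquad\text{for all }k\text{ and }M.
\]
If also $M\to\infty$ and $\log M=o(k)$, then $\OPT(k,M)=kY_0+(\theta+o(1))\log M$. When the rows of $R$ are distinct, the same holds for $\GUA(k,M)$.
\end{corollary}

\begin{proof}
Let $\alpha=\sum_s\min_vr(v,s)>0$. Then $R$ is a mixture, with weights $\alpha$ and $1-\alpha$, of a stochastic matrix with identical rows and another stochastic matrix. Convexity and data processing give $\KL(PR\,\|\,DR)\le(1-\alpha)\KL(P\,\|\,D)$. By Pinsker's inequality, $\mathcal K(P)\ge\frac\alpha2\|P-D\|_1^2$. Let $\gamma_0>0$ be the gap between the rewards of the best and second-best fixed cutoffs. For $c\ne c^*$,
\[
\E_P[\psi_c-\psi_{c^*}]\le\Delta\|P-D\|_1-\gamma_0\le\frac{\Delta^2\|P-D\|_1^2}{4\gamma_0}.
\]
For $c=c^*$ the left side is zero. Hence $0\le\theta\le\Delta^2/(2\alpha\gamma_0)$.

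Given a cutoff rule $Q$, let $p$ be the law of $C$, and let $P_c$ be the law of $v$ given $C=c$. Then
\[
\cI(Q)=\sum_cp(c)\,\mathcal K(P_c),\qquad Y(Q)-Y_0=\sum_cp(c)\,\E_{P_c}[\psi_c-\psi_{c^*}].
\]
Each term of the second sum is at most $\theta$ times the matching term of the first. This includes the case $P_c=D$, where the term is nonpositive. So $F(\rho)\le Y_0+\theta\rho$, and Theorem~\ref{thm:upper} gives the upper bound.

Conversely, fix $c\ne c^*$ and $P\ne D$. For small $\eta>0$, let $Q(c\mid v)=\eta P(v)/D(v)$ and put the remaining probability on $c^*$. Then $P_c=P$ and $P_{c^*}=D+O(\eta)$. Thus $Y(Q)-Y_0=\eta\,\E_P[\psi_c-\psi_{c^*}]$ and $\cI(Q)=\eta\,\mathcal K(P)+O(\eta^2)$. As $F\ge Y_0$, it follows that $\sup_{\rho>0}(F(\rho)-Y_0)/\rho=\theta$.

Now fix $\rho>0$ and let $k'=\lfloor(\log M)/\rho\rfloor$. Then $k'\to\infty$, and eventually $k'\le k$. Apply Theorem~\ref{thm:quota} to $k'$ of the items, or Theorem~\ref{thm:main} in the case of $\GUA$. Use the cutoff $c^*$ on the other items, which does not affect the owner's choice. The menu size is at most $M$, and the reward, or guarantee, is at least $kY_0+k'(F(\rho)-Y_0-o(1))$. Taking the supremum over $\rho$ completes the proof.
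\end{proof}

\section{Conclusion and Future Work}
For many i.i.d.\ items, the trade-off between menu size and reward is given in the limit by one convex program. The appraiser serves the collector in two ways. Her scores replace part of the owner's report, which lowers the exponent of the menu size. They also allow the rest of the report to be audited. When different qualities have different score distributions, the audit leaves the exponent unchanged, whatever positive weights the owner puts on her items. Two questions remain open.

\emph{Moderate numbers of items.} Our upper bounds hold for every $k$, but the matching constructions are asymptotic, and their error terms depend on the instance. The batches in AM can be very long, and the gap $\gamma$ in Lemma~\ref{lem:hist} can be very small. We do not know how many items are needed to come within $\varepsilon$ of $\bar F(\rho)$ when two rows of $R$ are close.

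\emph{Uncertain appraisers.} AM uses exact knowledge of $D$ and $R$, and assumes that the owner computes her expectations with the same $R$. It would be useful to know which guarantees remain when $R$ is only known to lie in a small neighborhood of an estimate.

\end{document}
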